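# Fast Unbiased Random Features for Polynomial Kernels with Degree-Independent Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased random features for the polynomial kernel $(x^\top y+\nu)^p$ become expensive as the degree $p$ grows. With $D$ features, the complex sketches of Wacker, Kanagawa and Filippone have variance exponential in $p$. The best known fast sketch has variance $\mathcal O(p/D)$ and takes time $\tilde{\mathcal O}(pD+pd)$ in dimension $d$. We show that a positive offset $\nu$ removes the factor $p$ from both the variance and the cost per feature. First, for inputs of norm at most $R$ and any fixed ratio $\nu/R^2>0$, we construct an exactly unbiased feature map with normalized variance at most $(1+\eta)/D$, computable in time $\tilde{\mathcal O}(D/\eta+pd)$. The constant $1$ is optimal. Second, for $\nu>R^2$, we give closed-form features that have bounded variance at all degrees and use four linear projections each. Third, we prove that variance $\epsilon^2$ requires $\Theta(\epsilon^{-2})$ projections if $\nu>R^2$, $\tilde\Theta(p+\epsilon^{-2})$ if $0<\nu<R^2$, and $\Theta(p^2\epsilon^{-2})$ if $\nu=0$.

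## 1 Introduction

Random features (Rahimi and Recht, 2007) make kernel methods scalable by replacing a kernel with the inner product of two $D$-dimensional random vectors. The resulting kernel matrices are positive semi-definite and of low rank. When the approximation is unbiased, its mean squared error is its variance, and averaging drives it to zero. For the Gaussian kernel, unbiased features with variance $\tilde{\mathcal O}(1/D)$ can be computed in time $\tilde{\mathcal O}(D+d)$ (Le et al., 2013; Mahabadi et al., 2026).

For *polynomial kernels* $(x^\top y+\nu)^p$, the known guarantees deteriorate with the degree. The usual first step is to append $\sqrt\nu$ to the inputs, giving vectors $\tilde x,\tilde y$, and then to sketch $\tilde x^{\otimes p}$ (Kar and Karnick, 2012; Pham and Pagh, 2013). The main theorem of Wacker et al. (2024, Section 3.3) computes the variance of such features when they are products of $p$ projections with i.i.d. weights. For complex Rademacher weights it equals

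$$
\frac1D\Big[\Big(\|\tilde x\|^2\|\tilde y\|^2+(\tilde x^\top\tilde y)^2-\sum_i\tilde x_i^2\tilde y_i^2\Big)^p-(\tilde x^\top\tilde y)^{2p}\Big].\tag{1}
$$

This lowers the worst-case growth from $3^p$ to $2^p$. Wacker et al. (2023) obtain the same rate with real outputs, and Sharma et al. (2026) obtain it for TensorSketch.

The best trade-off we know between variance and time for unbiased features is due to Ahle et al. (2020). Their tree of sketches reaches normalized variance $\epsilon^2$ in time $\tilde{\mathcal O}(p^2\epsilon^{-2}+pd)$. Song et al. (2021) reduce the second term by reusing sketches, which introduces a bias and leaves the first term unchanged. The spherical random features of Pennington et al. (2015) do exploit the offset, for unit inputs with $\nu\ge1$, but they are biased.

This paper uses the offset while keeping exact unbiasedness. We consider inputs of norm at most $R$ and divide the kernel by its maximum $(R^2+\nu)^p$. Our contributions are the following.

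**Optimal variance at polylogarithmic cost per feature.** For every fixed $\nu/R^2>0$, our main result (Theorem 7) gives variance $(1+\eta)/D$ in time $\tilde{\mathcal O}(D/\eta+pd)$. It removes the exponential factor in (1) and the factor $p^2$ in the bound of Ahle et al. (2020); see Table 1. The features come from products of matrices that are polynomial in the input and yet almost orthogonal.

**Closed-form features for large offsets.** If $\nu>R^2$, Hermite polynomials of four Gaussian projections already give a variance bounded independently of $p$ and $d$ (Theorem 2).

**Lower bounds.** We determine, up to logarithmic factors, how many linear projections an unbiased feature map needs for each $\nu\ne R^2$ (Corollary 9). The threshold $\nu=R^2$ is sharp. At $\nu=0$, where we do not improve on earlier sketches, the factor $p^2$ in the number of projections is unavoidable.

| Unbiased sketch | Variance bound | Time for variance $\epsilon^2$ |
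|---|---|---|
| Complex Rademacher (Wacker et al., 2024) | $2^p/D$ | $2^p\,pd\,\epsilon^{-2}$ |
| Complex TensorSketch (Sharma et al., 2026) | $2^p/D$ | $2^p\,p\,\epsilon^{-2}+pd$ |
| Tree sketch (Ahle et al., 2020), $D\ge p$ | $\mathcal O(p/D)$ | $p^2\epsilon^{-2}+pd$ |
| Theorem 7, $\nu>0$ | $2/D$ | $\epsilon^{-2}+pd$ |
| Theorem 7, $\nu>R^2$ | $2/D$ | $\epsilon^{-2}+p+d$ |

*Table 1: Time per dense input, up to logarithmic factors. In the last two rows, $\eta=1$ and the constants in the time depend on $\nu/R^2$.*

Section 2 fixes the setting. Sections 3 and 4 construct the two base sketches, and Section 5 accelerates them to obtain the main theorem. Section 6 gives the lower bounds. Longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^s}:=(\mathbb E\|X\|^s)^{1/s}$. For an $N\times N$ matrix, $\tau(X):=\operatorname{tr}(X)/N$. The variance of a complex random variable is $\mathbb V[Z]:=\mathbb E|Z-\mathbb EZ|^2$.

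Time is the number of exact arithmetic operations, including square roots, per input. Random weights and coefficients that do not depend on the input are prepared in advance. The symbol $\tilde{\mathcal O}$ hides fixed powers of logarithms, and a subscript $q$ marks constants that depend on $q$.

### 2.2 Polynomial Sketches

After rescaling, the inputs lie in the unit ball $\mathcal B\subset\mathbb R^d$ and the kernel is

$$
k(x,y)=k_p(t):=(1-q+qt)^p,\qquad t:=x^\top y,\qquad q:=\frac{R^2}{R^2+\nu}.
$$

Thus $\nu>0$ means $q<1$, and $\nu>R^2$ means $q<1/2$.

A *sketch* is a jointly measurable random map $\Phi:\mathcal B\to\mathbb C^D$, with approximate kernel $\hat k(x,y):=\Phi(x)^\top\overline{\Phi(y)}$. It is *unbiased* if $\mathbb E\hat k=k$ on $\mathcal B\times\mathcal B$. Its worst-case variance is

$$
V(\Phi):=\sup_{x,y\in\mathcal B}\mathbb V[\hat k(x,y)].
$$

For example, evaluating (1) at $x=y=d^{-1/2}(1,\dots,1)$ shows that the complex Rademacher sketch has

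$$
V(\Phi)\ge\frac{(2-(1-q)^2-q^2/d)^p-1}{D},
$$

which is exponential in $p$ for every $q\in(0,1)$.

A sketch *uses $m$ projections* if $\Phi(x)=f(Wx,\|x\|)$, where $W\in\mathbb R^{m\times d}$ and the pair $(W,f)$ has an arbitrary distribution. We call it *Gaussian* if $W$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $f$.

### 2.3 Hermite Expansions

Let $g$ be a standard Gaussian vector. A square-integrable function $f(g)$ with values in a Euclidean space has an orthogonal expansion $f=\sum_l f_l$, where $f_l$ is a combination of Hermite polynomials of total degree $l$. We use three standard facts (Janson, 1997; Nourdin and Peccati, 2012).

- **(G1)** Let $g,g'$ be jointly Gaussian and standard, with cross-covariance $C$. Then $f_l(g)$ and $f_{l'}(g')$ are orthogonal for $l\ne l'$, and $|\mathbb E\langle f_l(g),f_l(g')\rangle|\le\|C\|^l\|f_l\|_{L^2}^2$. If $C=tI$, then $\mathbb E[f_l(g')\mid g]=t^lf_l(g)$.
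- **(G2)** If $f$ is smooth with bounded derivatives, then $\|f_l\|_{L^2}^2=\frac1{l!}\sum_{a_1,\dots,a_l}\|\mathbb E\,\partial_{a_1}\cdots\partial_{a_l}f\|^2$.
- **(G3)** $\|f_l\|_{L^8}\le7^{l/2}\|f_l\|_{L^2}$.

## 3 Hermite Sketches

In this section $q<1/2$, and we put $\delta:=1-2q$. The correspondence between Hermite polynomials and powers of $x^\top y$ is well known (e.g., Daniely et al., 2016). Here we put the offset into the *scale* of the Hermite polynomials, which keeps their fourth moments small.

### 3.1 Construction

Let $w,w'\sim\mathcal N(0,I_d)$ and $z\sim\mathcal{CN}(0,I_d)$ be independent. These amount to four real projections. Let $\mathrm{He}_n$ be the monic Hermite polynomials, set $v_x:=1-q+q\|x\|^2$, and define

$$
\psi_n(x;w):=\frac{v_x^{n/2}}{\sqrt{n!}}\,\mathrm{He}_n\Big(\sqrt{q/v_x}\;w^\top x\Big),\qquad
\chi_n(x):=\frac{(\sqrt q\,z^\top x)^n}{\sqrt{n!}}.
$$

Let $\mathcal I$ consist of the following triples of nonnegative integers:

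- the triple $(0,0,p)$;
- all $(a,b,0)$ with $a+b=p-1$;
- all $(a,b,c)$ with $a+b+c=p-2$.

For $(a,b,c)\in\mathcal I$, put

$$
\phi_{abc}(x):=(1-q)^{(p-a-b-c)/2}\,\psi_a(x;w)\,\psi_b(x;w')\,\chi_c(x),\qquad
\omega_{abc}:=\frac{(2q)^c}{\sqrt{(a+\frac12)(b+\frac12)}},
$$

and let $Z:=\sum_{\mathcal I}\omega_{abc}$. The *Hermite sketch* draws $(a,b,c)$ with probability $\omega_{abc}/Z$ and returns the single feature $\sqrt{Z/\omega_{abc}}\,\phi_{abc}(x)$.

**Proposition 1.** *The Hermite sketch is unbiased.*

*Proof.* The Hermite generating function gives

$$
\sum_n\psi_n(x;w)\frac{\zeta^n}{\sqrt{n!}}=\exp\big(\zeta\sqrt q\,w^\top x-v_x\zeta^2/2\big).
$$

The product of this expression at $(x,\zeta)$ and at $(y,\xi)$ has expectation $\exp\big(qt\zeta\xi-(1-q)(\zeta^2+\xi^2)/2\big)$. Comparing coefficients of $\zeta^n\xi^n$,

$$
L_n:=\mathbb E[\psi_n(x;w)\psi_n(y;w)]=\sum_j\binom n{2j}\binom{2j}j4^{-j}(1-q)^{2j}(qt)^{n-2j}.
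$$

Summing first over $n$ and then over $j$ gives $\sum_nL_n\zeta^n=\Delta^{-1/2}$, where $\Delta:=(1-qt\zeta)^2-(1-q)^2\zeta^2$. Also $\mathbb E[\chi_c(x)\overline{\chi_c(y)}]=(qt)^c$. Hence $\mathbb E\hat k=\sum_{\mathcal I}(1-q)^{p-a-b-c}L_aL_b(qt)^c$ is the coefficient of $\zeta^p$ in

$$
\frac1{1-qt\zeta}+\frac{(1-q)\zeta}{\Delta}+\frac{(1-q)^2\zeta^2}{(1-qt\zeta)\Delta}
=\frac{1-qt\zeta+(1-q)\zeta}{\Delta}
=\frac1{1-(1-q+qt)\zeta}.
$$

This coefficient is $k_p(t)$. ∎

### 3.2 Variance of Hermite Sketches

The next result is proved in Appendix A.

**Theorem 2 (Variance of the Hermite Sketch).** *Let $0<q<1/2$. For all $p,d$ and $x,y\in\mathcal B$,*

$$
\mathbb V[\hat k(x,y)]\le3^8\,\delta^{-6}\,k(x,x)\,k(y,y).
$$

*Any $M$ copies of the sketch can be computed from their projections in time $\mathcal O((M+p)\log^3 2p)$.*

**Comparison with product features.** The corresponding bound from (1) for one feature is $(2^p-1)k(x,x)k(y,y)$, and that feature needs $p$ complex projections. For the Hermite sketch, neither the constant nor the number of projections depends on $p$.

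## 4 Matrix-valued Polynomial Sketches

We now allow any $q\in(0,1)$. The variance (1) is large because the moduli of $p$ factors fluctuate and the fluctuations multiply. Products of orthogonal matrices have no such fluctuations, but their expected kernel is not $k_p$. We will correct the kernel exactly while changing the matrices very little.

Three ingredients are borrowed. Anticommuting matrices turn unit vectors into orthogonal matrices, as in Tsirelson (1987). Inverting the power series of a Gaussian correlation function is the method of Krivine (1979), which Briët et al. (2014) apply to vector-valued rounding. Combining sketches along a binary tree is due to Ahle et al. (2020). Products of random matrices that are *linear* in the input also appear in tensor-train sketches (Rakhshan and Rabusseau, 2020).

### 4.1 Almost Orthogonal Blocks

Fix $r\in\mathbb N$, put $N:=2^r$, and define

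$$
\Gamma_a:=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}\otimes I_2^{\otimes(r-a)},\qquad a=1,\dots,r.
$$

These matrices are skew-symmetric, anticommute and square to $-I$. With $\Gamma_0:=I$, every $X=\sum_{a=0}^rc_a\Gamma_a$ with real coefficients satisfies $XX^\top=(\sum_ac_a^2)I$. The operator norm is therefore Euclidean on their span.

For $g\in\mathbb R^r$, let $\varrho:=\|g\|/\sqrt r$ and

$$
A(g):=\frac1{\sqrt r}\sum_{a=1}^rg_a\Gamma_a,\qquad
U(g):=e^{\frac\pi2A(g)}=\cos\Big(\frac{\pi\varrho}2\Big)I+\frac{\sin(\pi\varrho/2)}{\varrho}A(g).
$$

The matrix $U(g)$ is orthogonal. Let $U=\sum_lU_l$ be its Hermite expansion, and set

$$
\mu_l:=\|U_l\|_{L^2}^2,\qquad \mu(t):=\sum_l\mu_lt^l.
$$

Then $\mu(1)=1$. We take $r$ large enough that $\mu_1>0$; see Lemma 10.

For a standard Gaussian $W\in\mathbb R^{r\times d}$, write $U_l[W,x]:=\|x\|^lU_l(Wx/\|x\|)$, extended continuously to $x=0$. Then

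$$
\mathbb E\big[U_l[W,x]\,U_{l'}[W,y]^\top\big]=\mathbf 1_{l=l'}\,\mu_l\,t^l\,I.\tag{2}
$$

Indeed, (G1) reduces this to $\mathbb E[U_l(g)U_l(g)^\top]=\mu_lI$, which holds because $U_l(g)$ lies in the span of the $\Gamma_a$.

Given a degree $j$ and a probability vector $(\beta_0,\dots,\beta_j)$ with positive entries, define $a_l$ and $b_l$ by

$$
k_j(t)=\sum_la_lt^l,\qquad\sum_{n=0}^j\beta_n\mu(t)^n=\sum_lb_lt^l.
$$

Note that $b_l\ge\beta_l\mu_1^l>0$ for $l\le j$. Draw $n\sim\beta$ and independent standard Gaussian matrices $W_1,\dots,W_j$. A *block of degree $j$* is the random function

$$
T(x):=\sum_{l=0}^j\sqrt{\frac{a_l}{b_l}}\,P_l(x),\qquad
P_l(x):=\sum_{l_1+\dots+l_n=l}U_{l_1}[W_1,x]\cdots U_{l_n}[W_n,x].
$$

Empty products are $I$.

**Proposition 3.** *For all $x,y\in\mathcal B$, we have $\mathbb E[T(x)T(y)^\top]=k_j(t)I$.*

*Proof.* Condition on $n$ and apply (2) to $W_n,\dots,W_1$ in turn. Averaging over $n$ gives

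$$
\mathbb E[P_l(x)P_{l'}(y)^\top]=\mathbf 1_{l=l'}\,b_l\,t^l\,I.\tag{3}
$$

The weights in $T$ replace $b_l$ by $a_l$. ∎

For a unit vector $x$, the $P_l(x)$ sum in $L^2$ to the orthogonal matrix

$$
P(x):=U(W_1x)\cdots U(W_nx).
$$

For a suitable $\beta$, the block is exponentially close to this matrix. Appendix B.2 contains the proof.

**Theorem 4 (Almost Orthogonality).** *For each $q\in(0,1)$ there are $r,j_0\in\mathbb N$ and $c_0>0$ such that, for every $j\ge j_0$, some choice of $\beta$ gives*

$$
\|T(x)-P(x)\|_{L^4}\le e^{-c_0j}\qquad\text{for all } d \text{ and all unit vectors }x\in\mathbb R^d.
$$

### 4.2 Sharing Blocks between Features

A product of blocks whose degrees sum to $p$ has bounded variance, but it costs about $p$ operations. We reduce the cost per feature by using each block in many products.

Take the parameters of Theorem 4 and let $p$ be large in terms of $q$. Put $J:=\max\{j_0,\lceil2c_0^{-1}\log p\rceil\}$, and let $L=2^H$ be the largest power of two with $L\le p/J$. Write $p=j_1+\dots+j_L$ with $J\le j_i\le2J$.

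In a complete binary tree with $L$ leaves, each node at height $h$ holds a list of $2^{h+6}$ matrix-valued functions:

1. Leaf $i$ holds $64$ independent blocks of degree $j_i$.
2. Each entry at an internal node is $F(x):=F'(x)\,Q\,F''(x)$. Here $F'$ and $F''$ are chosen uniformly from the lists of the two children, and $Q$ is a uniformly random $N\times N$ orthogonal matrix. All choices are independent.

The *matrix sketch* lists the entries of the $64L$ matrices at the root, divided by $\sqrt{64LN}$.

For a node $u$, let $\kappa_u$ be the average of $\tau(F(x)F(y)^\top)$ over its list, so that $\hat k=\kappa_{\rm root}$. Since $\mathbb E[QXQ^\top]=\tau(X)I$, a node $u$ with children $u',u''$ satisfies

$$
\mathbb E[\kappa_u\mid\text{lists of }u',u'']=\kappa_{u'}\kappa_{u''}.\tag{4}
$$

The two subtrees are independent, so Proposition 3 and (4) show that the sketch is unbiased.

For the finitely many small $p$ excluded above, the matrix sketch is defined as the single feature $\prod_{i=1}^p(\sqrt{1-q}+\sqrt q\,w_i^\top x)$ with independent $w_i\sim\mathcal N(0,I_d)$. It is unbiased and has variance at most $3^p=\mathcal O_q(1)$.

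**Theorem 5 (Variance of the Matrix Sketch).** *Let $q\in(0,1)$. The matrix sketch $\Psi$ is an unbiased Gaussian sketch with $\mathcal O_q(p)$ projections and features. It can be computed from its projections in time $\mathcal O_q(p\log^22p)$, and*

$$
V(\Psi)=\mathcal O_q\Big(\frac{\log^{10}2p}{p}\Big).
$$

The proof is in Appendix B.3. Thus $\mathcal O_q(p)$ projections, the budget of a constant number of product features, give a variance that tends to zero as the degree grows.

## 5 Structured Polynomial Sketches

### 5.1 Fast Projections

To compute the projections of many copies at once, we recycle Gaussian weights, following Le et al. (2013) and Choromanski and Sindhwani (2016). We need a variance bound that holds for an arbitrary base sketch.

Let $\Psi(x)=f(Wx,\|x\|)$ be a Gaussian sketch with $m$ projections. Take independent copies $f_1,\dots,f_M$ of $f$, standard Gaussians $\gamma_{a,s}$, and uniform signs $\xi_i,\sigma_\ell$, all independent. Define

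$$
(W_\ell)_{ai}:=\sigma_\ell\,\xi_i\,\gamma_{a,\ell+i},\qquad
\Psi_M(x):=M^{-1/2}\big(f_\ell(W_\ell x,\|x\|)\big)_{\ell=1}^M.
$$

Fast convolution computes all the $W_\ell x$ in time $\mathcal O(m(M+d)\log2d)$.

**Lemma 6.** *If $\Psi$ is unbiased, then so is $\Psi_M$, and $V(\Psi_M)\le5V(\Psi)/M$.*

*Proof.* Pad with zeros so that $d\ge2$, and let $E\in\mathbb R^{d\times2}$ have orthonormal columns whose span contains $x$ and $y$. Condition on $\xi$. Each $W_\ell$ is then a standard Gaussian matrix, so each copy has conditional mean $k(x,y)$ and conditional variance at most $V(\Psi)$.

Averaging the error of copy $\ell$ over $f_\ell$ and $\sigma_\ell$ gives a centered *even* function of $X_\ell:=\sigma_\ell W_\ell E$. This function does not depend on $\ell$, and its Hermite expansion starts at degree two. The cross-covariance of $X_\ell$ and $X_{\ell-s}$ is $I_m\otimes C_s$, where

$$
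(C_s)_{uv}=\sum_i\xi_i\xi_{i+s}E_{iu}E_{i+s,v}
$$

and out-of-range terms are zero. As $\|C_s\|\le1$, (G1) bounds the absolute covariance of the two copies by $\|C_s\|_F^2V(\Psi)$. Finally,

$$
\sum_{s\ne0}\mathbb E\|C_s\|_F^2=\sum_{u,v}\sum_{s\ne0}\sum_iE_{iu}^2E_{i+s,v}^2\le4.
$$

Summing the variances and covariances proves the claim. ∎

### 5.2 The Main Theorem

We first build more than $D$ features and then compress them, as proposed by Hamid et al. (2014). For the compression we use CountSketch (Charikar et al., 2004) with complex signs, as in Sharma et al. (2026).

**Theorem 7 (Main Theorem).** *Let $q\in(0,1)$, $\eta\in(0,1]$ and $p,d,D\in\mathbb N$. There is an unbiased sketch $\Phi:\mathcal B\to\mathbb C^D$ of $(1-q+q\,x^\top y)^p$ with*

$$
V(\Phi)\le\frac{1+\eta}{D},
$$

*which can be computed in time $\tilde{\mathcal O}_q(D/\eta+pd)$. If $q<1/2$, the time is $\tilde{\mathcal O}_q(D/\eta+p+d)$.*

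*Proof.* Put $V_0:=\eta/(2D)$. Apply Lemma 6 to the matrix sketch, with

$$
M=\mathcal O_q\Big(1+\frac{\log^{10}2p}{pV_0}\Big)
$$

chosen so that $V(\Psi_M)\le V_0$. Computing $\Psi_M(x)$ takes time $\tilde{\mathcal O}_q(p(M+d))=\tilde{\mathcal O}_q(D/\eta+pd)$. If $q<1/2$, use instead the Hermite sketch with $M=\mathcal O_q(1/V_0)$, which takes time $\tilde{\mathcal O}_q(D/\eta+p+d)$.

Let $S$ multiply each coordinate by a uniform element of $\{\pm1,\pm\mathrm i\}$ and add it to one of $D$ uniformly chosen buckets, all independently. This takes linear time. For fixed vectors $u,v$, the quantity $(Su)^\top\overline{Sv}$ has mean $u^\top\bar v$ and variance

$$
\frac1D\sum_{i\ne i'}|u_i|^2|v_{i'}|^2\le\frac{\|u\|^2\|v\|^2}D.
$$

Hence $\Phi:=S\Psi_M$ is unbiased. Since $\mathbb E\|\Psi_M(x)\|^4\le1+V_0$ on $\mathcal B$, the law of total variance and the Cauchy–Schwarz inequality give

$$
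V(\Phi)\le V_0+\frac{1+V_0}D\le\frac{1+\eta}D.\qquad∎
$$

**Remark.** The theorem covers the kernels $(1-\|x-y\|^2/a^2)^p$ on the unit sphere with $a\ge2$, which are used in the experiments of Pennington et al. (2015) and Wacker et al. (2024). They correspond to $q=2/a^2$. If real features are required, stacking real and imaginary parts (Wacker et al., 2023) gives $2D$ of them without increasing the variance.

## 6 Lower Bounds

The following bounds hold for all unbiased sketches, with no independence assumption on the weights and no restriction on running time. Part (i) is the rank argument of Welch (1974). The proof is in Appendix C.

**Theorem 8.** *Fix $p\in\mathbb N$ and $q\in(0,1]$. For each $d$, let $\Phi_d$ be an unbiased sketch on the unit ball of $\mathbb R^d$, and put $V:=\liminf_dV(\Phi_d)$.*

*(i) If every $\Phi_d$ has $D$ features, then $V\ge(1-(1-q)^p)^2/D$.*

*(ii) If every $\Phi_d$ uses $m$ projections, with any number of features, then*

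$$
V\ge\frac{q^2}{e^2m}\qquad\text{and}\qquad1+V\ge\big(q(1+\alpha)\big)^{2p}(1-\alpha^2)^{m/2}\quad\text{for all }\alpha\in(0,1).\tag{5}
$$

By (i), no guarantee valid for all degrees and dimensions can replace the constant $1$ in Theorem 7 by a smaller one.

To interpret (ii), let $m^*$ be the least $m$ such that, in every dimension, some unbiased sketch with $m$ projections has $V(\Phi)\le\epsilon^2$.

**Corollary 9 (Three Regimes).** *For all $p\in\mathbb N$ and $0<\epsilon\le1/2$:*

- *If $0<q<1/2$, then $m^*=\Theta_q(\epsilon^{-2})$.*
- *If $1/2<q<1$, then $m^*=\Omega_q(p+\epsilon^{-2})$ and $m^*=\mathcal O_q(p+\epsilon^{-2}\log^{10}2p)$.*
- *If $q=1$, then $m^*=\Theta(p^2\epsilon^{-2})$.*

*Proof.* For $q<1$, the upper bounds follow by averaging independent copies of the sketches in Theorems 2 and 5. For $q=1$, take $\bigotimes_{i=1}^pn^{-1/2}W_ix$ with independent standard Gaussian $W_i\in\mathbb R^{n\times d}$ and $n=\lceil4p/\epsilon^2\rceil$. Its variance is at most $(1+2/n)^p-1\le\epsilon^2$.

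The first inequality in (5) gives $m^*=\Omega_q(\epsilon^{-2})$. If $q>1/2$, fix $\alpha<1$ with $q(1+\alpha)>1$. The second inequality then gives $m^*=\Omega_q(p)$. If $q=1$ and $\alpha\le1/2$, taking logarithms in it gives $\epsilon^2\ge p\alpha-m^*\alpha^2$. The choice $\alpha=2\epsilon^2/p$ yields $m^*\ge p^2/(4\epsilon^2)$. ∎

## 7 Conclusion

Appending $\sqrt\nu$ to the input makes a polynomial kernel homogeneous, but sketching it as a general homogeneous kernel can cost a factor of nearly $p^2$ in projections. For every fixed $\nu/R^2>0$, exactly unbiased features attain variance $(1+\eta)/D$ at polylogarithmic amortized cost per feature.

The results are theoretical, and we report no experiments. The constants of the matrix sketch are large and grow as $q\to1$. Its variance bound is relative to the maximum of the kernel on the ball, whereas Theorem 2 is relative to $k(x,x)k(y,y)$. We leave open the order of $m^*$ at $q=1/2$, and whether the term $pd$ in the running time can be reduced for $q\ge1/2$.

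## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 2

**Fourth moments.** The variable $u:=\sqrt{q/v_x}\,w^\top x$ is centered Gaussian with variance $q\|x\|^2/v_x\le q$. Hence $\|e^{su}\|_{L^4}\le e^{2qs^2}$ for real $s$.

For $n\ge1$, apply Cauchy's formula to $e^{u\zeta-\zeta^2/2}$ on the circle $|\zeta|=\sqrt n$. This gives

$$
\frac{|\mathrm{He}_n(u)|}{\sqrt{n!}}\le\sqrt{n!}\,\Big(\frac en\Big)^{n/2}\frac1{2\pi}\int_0^{2\pi}e^{u\sqrt n\cos\theta-n\cos^2\theta}\,d\theta.
$$

By Minkowski's inequality, the $L^4$ norm of the normalized integral is at most

$$
\frac1{2\pi}\int_0^{2\pi}e^{-\delta n\cos^2\theta}\,d\theta\le\frac2\pi\int_0^\infty e^{-4\delta n\theta^2/\pi^2}\,d\theta=\frac{\sqrt\pi}{2\sqrt{\delta n}}.
$$

Since $n!\le e\sqrt n\,(n/e)^n$, we obtain $\|\psi_n(x;w)\|_{L^4}^2\le e\pi v_x^n/(4\delta\sqrt n)$. Together with $\psi_0=1$, this shows that

$$
\|\psi_n(x;w)\|_{L^4}^2\le\frac{3v_x^n}{\delta\sqrt{n+1/2}}\qquad(n\ge0).
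$$

The moments of a complex Gaussian give $\|\chi_c(x)\|_{L^4}^2=\binom{2c}c^{1/2}(q\|x\|^2)^c\le(2qv_x)^c$. Using independence, $1-q\le v_x$ and $v_x^p=k(x,x)$, we find

$$
\|\phi_{abc}(x)\|_{L^4}^2\le9\delta^{-2}\,\omega_{abc}\,k(x,x).
$$

**Variance.** By the midpoint rule for convex functions,

$$
\sum_{a+b=n}\frac1{\sqrt{(a+\frac12)(b+\frac12)}}\le\int_0^{n+1}\frac{ds}{\sqrt{s(n+1-s)}}=\pi.
$$

Thus $Z\le2+\pi+\pi/\delta\le9/\delta$, and

$$
\mathbb E|\hat k(x,y)|^2\le\sum_{\mathcal I}\frac Z{\omega_{abc}}\|\phi_{abc}(x)\|_{L^4}^2\|\phi_{abc}(y)\|_{L^4}^2\le81\,\delta^{-4}Z^2\,k(x,x)k(y,y).
$$

This is the stated bound.

**Time.** Powers are computed by repeated squaring. It remains to evaluate $2M$ Hermite polynomials, of various degrees at most $p$, at given points.

The recurrence $\mathrm{He}_{n+1}(u)=u\,\mathrm{He}_n(u)-n\,\mathrm{He}_{n-1}(u)$ expresses $\mathrm{He}_n$ through a product of $2\times2$ polynomial matrices indexed by $[0,n)$. Precompute these products over all dyadic intervals. Each $[0,n)$ is a disjoint union of dyadic intervals with distinct lengths.

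A polynomial of degree $\ell$ can be evaluated at $s$ points in time $\mathcal O((\ell+s)\log^22\ell)$ (von zur Gathen and Gerhard, 2013, Chapter 10). For each of the $\mathcal O(\log2p)$ lengths, the degrees sum to $\mathcal O(p)$ and the numbers of points sum to $\mathcal O(M)$. The time bound follows. ∎

## Appendix B. Proofs for Section 4

### B.1 Key Lemmas

The first lemma says that $U$ is almost linear when $r$ is large.

**Lemma 10.** *As $r\to\infty$, we have $\mu_1\to1$, $\mu(z)\to z$ uniformly on compact subsets of $\mathbb C$, and $\Lambda:=\sum_l\|U_l\|_{L^8}\to1$. Moreover, $\Lambda\ge1$.*

*Proof.* For an absolute constant $C$,

$$
\|U-A\|^2=\cos^2(\pi\varrho/2)+(\sin(\pi\varrho/2)-\varrho)^2\le C(\varrho-1)^2.
$$

Since $\varrho\to1$ in every $L^s$ with $s<\infty$, we have $\|U-A\|_{L^2}\to0$ and $\|A\|_{L^8}\to1$. The function $A$ is linear with $\|A\|_{L^2}=1$. Hence $\|U_1-A\|_{L^2}\to0$, $\mu_1\to1$, and $\mu_l\to0$ for $l\ne1$.

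By Duhamel's formula, $\partial_{a_1}\cdots\partial_{a_l}U$ is a sum of $l!$ integrals over a simplex of volume $1/l!$. Each integrand is a product of orthogonal matrices and the matrices $\frac{\pi}{2\sqrt r}\Gamma_{a_i}$. So the derivative has norm at most $(\pi/(2\sqrt r))^l$, and (G2) gives

$$
\mu_l\le\frac{(\pi/2)^{2l}}{l!}\qquad\text{for all }r.
$$

Dominated convergence now gives the claim about $\mu$. Together with (G3), it also gives

$$
1=\|U\|_{L^2}\le\Lambda\le\|A\|_{L^8}+\sqrt7\,\|U_1-A\|_{L^2}+\sum_{l\ne1}7^{l/2}\sqrt{\mu_l}\longrightarrow1.\qquad∎
$$

For a power series, write $|\cdot|_1$ for the sum of the absolute values of its coefficients. The second lemma says that $k_j$ is almost a *positive* mixture of powers of $\mu$.

**Lemma 11.** *For each $q\in(0,1)$ there is $c>0$, depending only on $q$, with the following property. For every sufficiently large $r$, and then every sufficiently large $j$, some probability vector $(\beta^0_n)_{n=0}^j$ satisfies*

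$$
\Big|\sum_n\beta_n^0\mu^n-k_j\Big|_1\le e^{-cj}.
$$

*Proof.* **Inversion.** For large $r$, Lemma 10 gives $|\mu(w)-w|<1$ on $|w|\le5$. By Rouché's theorem, for $|z|<4$ the equation $\mu(w)=z$ has exactly one solution $w=\lambda(z)$ in $|w|<5$, and this solution is simple. Thus $\lambda$ is holomorphic and has real coefficients. Also $\lambda(z)\to z$ uniformly as $r\to\infty$, and $\lambda(\mu(t))=t$ for $|t|\le1$.

Put $f_0(z):=1-q+qz$ and $f:=f_0\circ\lambda$, and expand $f(z)^j=\sum_n\gamma_nz^n$. The $\gamma_n$ are real and absolutely summable, and

$$
\sum_n\gamma_n=1,\qquad\sum_n\gamma_n\mu^n=k_j.\tag{6}
$$

**A bound on circles.** For $\rho\in[1/2,2]$ and $|\theta|\le\pi$,

$$
f_0(\rho)^2-|f_0(\rho e^{\mathrm i\theta})|^2=2q(1-q)\rho(1-\cos\theta).
$$

The corresponding expression for $f$ is even in $\theta$ and vanishes at $\theta=0$. As $r\to\infty$, its second derivative in $\theta$ converges uniformly to that of the expression for $f_0$. The two therefore differ by $o(1)\theta^2$. For large $r$ and some $c_1=c_1(q)>0$, we get

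$$
|f(\rho e^{\mathrm i\theta})|\le f(\rho)\,e^{-c_1\theta^2}.\tag{7}
$$

**Small coefficients outside a window.** Let $\alpha(\rho):=\rho f_0'(\rho)/f_0(\rho)$. This function is strictly increasing, with values in $(0,1)$. Let $\mathcal W$ be the set of integers $n$ with $\alpha(2/3)\le n/j\le\alpha(3/2)$.

Cauchy's estimate and (7) give $|\gamma_n|\le f(\rho)^j\rho^{-n}$. Using $\rho=2/3$ below the window and $\rho=3/2$ above it,

$$
\sum_{n\notin\mathcal W}|\gamma_n|\le3\sum_{\rho\in\{2/3,\,3/2\}}\big(f(\rho)\rho^{-\alpha(\rho)}\big)^j.
$$

The function $s\mapsto\log f_0(e^s)-\alpha(\rho)s$ is strictly convex, vanishes at $0$, and is minimized at $\log\rho$. Hence $f_0(\rho)\rho^{-\alpha(\rho)}<1$ for $\rho\ne1$. Since $f\to f_0$, there is $c=c(q)>0$ such that, for all large $r$,

$$
\sum_{n\notin\mathcal W}|\gamma_n|\le6e^{-2cj}.\tag{8}
$$

**Positive coefficients inside the window.** Fix a large $r$. For $n\in\mathcal W$, the intermediate value theorem gives $\rho\in[1/2,2]$ with $\rho f'(\rho)/f(\rho)=n/j$. Then

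$$
\frac{\gamma_n\rho^n}{f(\rho)^j}=\frac1{2\pi}\int_{-\pi}^\pi\varphi(\theta)^j\,d\theta,\qquad
\varphi(\theta):=e^{-\mathrm i\theta n/j}\,\frac{f(\rho e^{\mathrm i\theta})}{f(\rho)}.
$$

We have $\varphi(0)=1$, $\varphi'(0)=0$ and $\varphi(-\theta)=\overline{\varphi(\theta)}$. Therefore $\varphi(\theta)=1-\sigma^2\theta^2/2+\mathcal O(|\theta|^3)$ with $\sigma^2$ real. Both $\sigma^2$ and the implied constant are bounded uniformly in $\rho$, and $\sigma^2\ge2c_1$ by (7).

Substitute $\theta=s/\sqrt j$. The integrand is dominated by $e^{-c_1s^2}$. For fixed $s$, its difference from $e^{-\sigma^2s^2/2}$ tends to zero uniformly in $\rho$. Thus

$$
\sqrt j\int_{-\pi}^\pi\varphi(\theta)^j\,d\theta=\frac{\sqrt{2\pi}}{\sigma}+o(1)
$$

uniformly over $n\in\mathcal W$. In particular, $\gamma_n>0$ on $\mathcal W$ for large $j$.

**Conclusion.** Let $\beta^0$ be the restriction of $\gamma$ to $\mathcal W$, normalized to sum to one. By (6) and (8), $\sum_n|\beta_n^0-\gamma_n|\le12e^{-2cj}$, which is at most $e^{-cj}$ for large $j$. Since $|\mu^n|_1=1$, the lemma follows from (6). ∎

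### B.2 Proof of Theorem 4

Take $c$ from Lemma 11. It does not depend on $r$, so by Lemma 10 we can fix $r$ large enough for Lemma 11 and such that

$$
\Lambda\mu_1^{-1/2}\le e^{c/8}.
$$

Put $\varepsilon:=e^{-cj}$ and $\beta_n:=(1-\varepsilon)\beta_n^0+\varepsilon/(j+1)$. Then $\sum_l|a_l-b_l|\le3\varepsilon$. For $l\le j$ we also have $b_l\ge\varepsilon\mu_1^j/(j+1)$, so

$$
\frac{a_l}{b_l}\le1+\frac{3\varepsilon}{b_l}\le4(j+1)\mu_1^{-j}.
$$

Fix a unit vector $x$ and write $X:=T(x)-P(x)$. By (3), and since $a_l=0$ for $l>j$,

$$
\|X\|_{L^2}^2\le N\,\mathbb E\,\tau(XX^\top)=N\sum_{l\ge0}\big(\sqrt{a_l}-\sqrt{b_l}\big)^2\le3Ne^{-cj}.
$$

Conditionally on $n$, independence of the $W_i$ gives $\sum_l\|P_l(x)\|_{L^8}\le\Lambda^n\le\Lambda^j$. Consequently,

$$
\|X\|_{L^8}\le1+2\sqrt{j+1}\,\mu_1^{-j/2}\Lambda^j\le3\sqrt{j+1}\,e^{cj/8}.
$$

By Hölder's inequality,

$$
\|X\|_{L^4}\le\|X\|_{L^2}^{1/3}\|X\|_{L^8}^{2/3}=\mathcal O_q\big(j^{1/3}e^{-cj/12}\big).
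$$

The theorem follows with $c_0:=c/24$ and $j_0$ large enough. ∎

### B.3 Proof of Theorem 5

We may assume that $p$ is large in terms of $q$. Note that $L>p/(2J)$ and $J=\Theta_q(\log p)$.

**Cost.** There are $64rp$ projections and $64LN^2$ features. By rotational symmetry, $U_l(g)$ is a polynomial in $\|g\|^2$ times either $I$ or $A(g)$, so it can be evaluated in time $\mathcal O_q(l+1)$. The matrices $P_0,\dots,P_j$ of a block are obtained by multiplying at most $j$ matrix polynomials, truncated at degree $j$. This takes time $\mathcal O_q(J^3)$. Each level of the tree takes time $\mathcal O_q(L)$. The total is $\mathcal O_q(LJ^3+LH)=\mathcal O_q(p\log^2p)$.

**Step 1: Reduction to unit vectors.** Lift $x,y\in\mathcal B$ to the unit vectors

$$
x':=\big(x,\sqrt{1-\|x\|^2},\,0\big),\qquad y':=\big(y,\,0,\sqrt{1-\|y\|^2}\big),
$$

which have the same inner product. Append two independent Gaussian columns to every $W$, obtaining $W'$. By (G1), averaging $U_l(W'x')$ over the new columns gives $U_l[W,x]$.

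Each feature is a linear combination of products in which every $W$ occurs at most once. Moreover, $x'$ and $y'$ use different new columns. Hence $\hat k(x,y)$ is a conditional expectation of $\hat k(x',y')$, and its variance is no larger. From now on, $x$ and $y$ are unit vectors.

**Step 2: Reduction to orthogonal matrices.** Replace every block $T$ by its orthogonal counterpart $P$, keeping all other random choices. We mark the resulting quantities with a tilde.

Given the choices at the internal nodes, a root matrix is a product of $L$ independent blocks and fixed orthogonal matrices. Theorem 4 and $e^{-c_0J}\le p^{-2}$ give

$$
\|F(x)-\tilde F(x)\|_{L^4}\le(1+p^{-2})^L-1\le2/p,
$$

and likewise at $y$. So $\|\kappa_{\rm root}-\tilde\kappa_{\rm root}\|_{L^2}\le8/p$, and it suffices to bound $\mathbb V[\tilde\kappa_{\rm root}]$.

All $\tilde\kappa_u$ lie in $[-1,1]$ and satisfy (4). Put $\Delta_0:=(\log p)^2/L$. We treat nearby and distant inputs separately.

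**Step 3: The case $1-t\le\Delta_0$.** For an entry $\tilde F$ of a list, let $X:=1-\tau(\tilde F(x)\tilde F(y)^\top)\ge0$. At a leaf, $X\le\frac12\|P(x)-P(y)\|^2$, and

$$
\|P(x)-P(y)\|\le\frac{\pi}{2\sqrt r}\sum_{i=1}^{n}\|W_i(x-y)\|.
$$

As $n\le2J$ and $\|x-y\|^2=2(1-t)$, we have $\mathbb EX^2\le S:=CJ^4\Delta_0^2$ at every leaf, with $C$ absolute.

At an internal node, write $\tilde F=\tilde F'Q\tilde F''$, and let $X',X''$ be the corresponding variables for $\tilde F',\tilde F''$. Put $Y':=\tilde F'(y)^\top\tilde F'(x)$ and $Y'':=\tilde F''(x)\tilde F''(y)^\top$. Then

$$
X=X'+X''-G,\qquad G:=\tau\big((I-Y')\,Q\,(I-Y'')\,Q^\top\big).
$$

Averaging over $Q$ gives $\mathbb E_QG=X'X''\ge0$. Since $Y'$ and $Y''$ are orthogonal, the Cauchy–Schwarz inequality gives $G^2\le4X'X''$. Therefore

$$
\mathbb E_QX\le X'+X'',\qquad\mathbb E_QX^2\le X'^2+X''^2+6X'X''.
$$

The variables $X'$ and $X''$ are independent. By induction on the height $h$,

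$$
\mathbb EX\le2^h\sqrt S,\qquad\mathbb EX^2\le3\cdot4^hS.
$$

For independent variables in $[-1,1]$, the variance of the product is at most the sum of the variances. The entries of a list are i.i.d. given the children, so (4) yields

$$
\mathbb V[\tilde\kappa_u]\le\mathbb V[\tilde\kappa_{u'}]+\mathbb V[\tilde\kappa_{u''}]+\frac{3\cdot4^hS}{2^{h+6}}.
$$

A leaf has variance at most $S/64$. There are $L/2^h$ nodes at height $h$, so

$$
\mathbb V[\tilde\kappa_{\rm root}]\le(H+1)LS=\mathcal O_q\Big(\frac{\log^{10}p}{p}\Big).
$$

**Step 4: The case $1-t>\Delta_0$.** Let $s_h$ be the maximum of $\mathbb E\tilde\kappa_u^2$ over nodes at height $h$, and put $\theta_h:=2^{-h-6}$. Each $\tilde\kappa_u$ averages $1/\theta_h$ conditionally i.i.d. variables in $[-1,1]$. Thus (4) gives

$$
s_h\le\theta_h+(1-\theta_h)s_{h-1}^2\qquad(h\ge1).\tag{9}
$$

At a leaf, Proposition 3 and Theorem 4 give

$$
|\mathbb E\tilde\kappa_u|\le|1-q+qt|+3p^{-2}\le1-q\Delta_0/2,
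$$

where we used $q<1$ and that $p$ is large. Since $\mathbb E\tilde\kappa_u^2\le\theta_0+(1-\theta_0)(\mathbb E\tilde\kappa_u)^2$, it follows that $1-s_0\ge q\Delta_0/4$.

Let $o_h:=(1-s_h)/s_h$. If $s_{h-1}\ge1/4$, then (9) gives

$$
o_h\ge\frac{1-\theta_h}{1+16\theta_h}\cdot\frac{1-s_{h-1}^2}{s_{h-1}^2}\ge2(1-17\theta_h)\,o_{h-1}.
$$

Because $\prod_{h\ge1}(1-17\theta_h)\ge1/2$, we have $o_h\ge2^hq\Delta_0/8$ as long as $s_0,\dots,s_{h-1}\ge1/4$. Now $o_h>3$ is equivalent to $s_h<1/4$. Hence there is a height $h_0$ with

$$
s_{h_0}<\frac14,\qquad2^{h_0}\le\frac{48}{q\Delta_0}\le L.
$$

For $h>h_0$, (9) implies $2s_h\le\max\{(2s_{h-1})^2,4\theta_h\}$. Since $(4\theta_{h-1})^2\le4\theta_h$, induction gives

$$
2s_H\le\max\big\{2^{-2^{H-h_0}},\,4\theta_H\big\}.
$$

Finally, $2^{H-h_0}\ge q(\log p)^2/48$. Thus $\mathbb V[\tilde\kappa_{\rm root}]\le s_H=\mathcal O_q(1/L)=\mathcal O_q(p^{-1}\log p)$. ∎

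## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 8

**Part (i).** On an orthonormal basis of $\mathbb R^d$, the kernel matrix is $K=(1-b)I+b\mathbf 1\mathbf 1^\top$ with $b:=(1-q)^p$. Let $\hat K$ be its approximation, and let $\Pi$ be the projection onto $\mathbf 1^\perp$.

The matrix $\Pi\hat K\Pi$ is positive semi-definite, has rank at most $D$, and has mean $(1-b)\Pi$. Its squared Frobenius norm is at least its squared trace divided by $D$. Therefore

$$
d^2\,V(\Phi_d)\ge\mathbb E\|\Pi(\hat K-K)\Pi\|_F^2\ge(1-b)^2\Big(\frac{(d-1)^2}D-(d-1)\Big).
$$

Divide by $d^2$ and let $d\to\infty$.

**Part (ii).** Assume $V<\infty$. We restrict the inputs to the unit sphere and take $d\ge m+2$.

*Step 1: Unbiased features are polynomials.* Let $u$ be a square-integrable function on the sphere that is orthogonal to all polynomials of degree at most $p$. By unbiasedness,

$$
\mathbb E\Big\|\int\Phi_d(x)\overline{u(x)}\,dx\Big\|^2=\iint k(x,y)\,\overline{u(x)}\,u(y)\,dx\,dy=0.
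$$

Apply this to a countable orthonormal basis of such functions. Almost surely, each coordinate of $\Phi_d$ then agrees almost everywhere with a polynomial of degree at most $p$.

Use Gram–Schmidt to choose orthonormal $e_1,\dots,e_m$ whose span contains the rows of $W$. Put $g(x):=\sqrt d\,(e_i^\top x)_{i\le m}$. The map $\Phi_d$ is invariant under the orthogonal transformations fixing all $e_i$. Averaging the polynomials over this group gives polynomials in $g(x)$ and $\|x\|^2-\|g(x)\|^2/d$. On the sphere, these are polynomials of degree at most $p$ in $g(x)$.

Let $\mathbf b(g)$ be the vector of all monomials of degree at most $p$. We conclude that, outside a null set of inputs,

$$
\hat k(x,y)=\mathbf b(g(x))^\top G\,\mathbf b(g(y))
$$

for a random positive semi-definite matrix $G$ whose size does not depend on $d$.

*Step 2: Passage to a Gaussian limit.* Let $(x,y)$ be a uniformly random pair of unit vectors with inner product $t$, independent of the sketch. By rotational invariance, $(g(x),g(y))$ is independent of the sketch. As $d\to\infty$, all its moments converge to those of standard Gaussian vectors $(g,g')$ in $\mathbb R^m$ with cross-covariance $tI$.

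Put $G_d:=\operatorname{Re}\mathbb EG$. Unbiasedness on the diagonal gives

$$
\mathbb E\operatorname{tr}\big(G\;\mathbb E[\mathbf b(g(x))\mathbf b(g(x))^\top]\big)=1.
$$

The moment matrix here has a positive definite limit, so the $G_d$ are well defined and bounded. By Jensen's inequality, $\mathbf b(g(x))^\top G_d\,\mathbf b(g(y))$ has mean $k_p(t)$ and variance at most $V(\Phi_d)$.

Pass to a subsequence along which $V(\Phi_d)\to V$ and $G_d$ converges. Factoring the limit, we obtain a deterministic real polynomial map $\Psi$ of degree at most $p$ such that

$$
\mathbb E[\Psi(g)^\top\Psi(g')]=k_p(t),\qquad\mathbb V[\Psi(g)^\top\Psi(g')]\le V\qquad(-1\le t\le1).\tag{10}
$$

*Step 3: The first inequality.* For $0\le t<1$, the Fisher information of $(g,g')$ about $t$ is

$$
\frac{m(1+t^2)}{(1-t^2)^2}\le\frac m{(1-t)^2}.
$$

The Cramér–Rao inequality and (10) give $V\ge k_p'(t)^2(1-t)^2/m$. At $t=1-1/p$, we have $k_p'(t)=pq(1-q/p)^{p-1}\ge pq/e$. Thus $V\ge q^2/(e^2m)$.

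*Step 4: The second inequality.* By (G1) and (10), $\sum_lt^l\|\Psi_l\|_{L^2}^2=k_p(t)$. In particular, $\|\Psi_p\|_{L^2}^2=q^p$.

The Hermite component of degree $p$ of a polynomial of degree at most $p$ depends only on its homogeneous part of degree $p$, and it does so linearly. For $g\mapsto\Psi(\sqrt{1+\alpha}\,g)$, this component is therefore $(1+\alpha)^{p/2}\Psi_p$.

Let $\mathcal L$ be the density of $\mathcal N(0,(1+\alpha)I_m)$ with respect to $\mathcal N(0,I_m)$. A Gaussian integral gives $\mathbb E\mathcal L(g)^2=(1-\alpha^2)^{-m/2}$. Also, (10) at $t=1$ gives $\mathbb E\|\Psi(g)\|^4\le1+V$. By the Cauchy–Schwarz inequality,

$$
\big(q(1+\alpha)\big)^p\le\mathbb E\big\|\Psi(\sqrt{1+\alpha}\,g)\big\|^2=\mathbb E\big[\|\Psi(g)\|^2\mathcal L(g)\big]\le(1+V)^{1/2}(1-\alpha^2)^{-m/4}.
$$

Squaring proves the second inequality in (5). ∎
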